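\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}

\title{Short Proofs of the Local Private Information Retrieval Bounds for Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local private information retrieval (PIR) on a simple graph, each edge is a message stored at its two ends, and the desired index must be hidden only from those two servers. Meel, Nomeir and Ulukus proved a capacity lower bound for edge-transitive graphs, using sums over all subsets of a given size and private random permutations. We give a short proof that uses neither. The message symbols are divided once into public blocks, and a server that stores the desired message always returns the same block sums. This proves their bound in full and improves it whenever the two ends of an edge have different degrees. Blocks of size one give their bipartite and single-symbol bounds. Combined with a condensed form of their converse, this determines the capacity, for equally likely messages of equal length, of every simple graph in which each edge has an end of degree at most two. These graphs include stars, cycles and all paths; paths with an even number of vertices had been left open. Multigraphs are not treated.
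\end{abstract}

\section{Introduction}
A private information retrieval (PIR) scheme lets a user obtain one of $K$ messages from $N$ servers while no single server learns which one \cite{chor}. Its rate is the message length divided by the expected download, and the supremum of the rates is the capacity. Sun and Jafar \cite{SJ} found the capacity when every server stores every message. In graph-based storage \cite{RTY,BU,SGT}, the servers are the vertices of a graph and each message is kept at the two ends of an edge. Privacy is expensive in this model: the capacity is $\frac{2}{N+1}$ for a cycle \cite{BU} and $\frac2N$ for a path \cite{kong}.

Meel, Nomeir and Ulukus \cite{MNUconf,MNU} introduced \emph{local} PIR, in which a server only needs to be unable to distinguish between requests for its own messages. Their central result is a capacity lower bound for edge-transitive graphs \cite[Theorem~2]{MNU}. It gives rates of order $1/\sqrt N$ on complete graphs, it supplies the achievability half of their capacity $\frac12$ for cycles, and their first scheme for general graphs is built from it. The proof orders all subsets of a given size of a server's messages and selects symbols with occurrence counters. It then shifts the symbols of the desired message at one of the two servers, hides the shift with private permutations, and simplifies the download by binomial identities.

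In this paper, we prove that theorem by a shorter argument. We decide in advance, for all messages at once, which server is responsible for which symbols. The queries to the two servers that store the desired message are then constants, so privacy is immediate. There is also no need to use all subsets: a server writes its symbols in a row and cuts the row into pieces of length $t$. The resulting bound (Theorem~\ref{thm:main}) is at least as strong as the original, under a weaker hypothesis. The same scheme with pieces of length one, together with one converse for all simple graphs (Theorem~\ref{thm:sandwich}), gives the capacities of stars, cycles and odd paths found in \cite{MNU}. It also settles even paths, which are left open in \cite{MNU} and in the later work \cite{NMU}. All proofs are given from the definitions.

Several ingredients are known. Summing the parts of a partition and cancelling with side information is the partition-and-code idea of Kadhe et al.\ \cite{kadhe}. Fetching the side information from neighboring servers is done in \cite{MNU}, and earlier for star graphs; see \cite{SGT,YJ}, and especially the random-partition scheme of \cite{SK}. Constant queries for uncoded symbols appear in the bipartite scheme of \cite{MNU}; see also \cite[Example~3]{NMU}. Our way of cutting the row is a standard device, close to McNaughton's wrap-around rule \cite{McN}. The simplification comes from using one public partition for all requests. Our converse keeps the idea of \cite[Section~5.3]{MNU} and reproves \cite[Lemma~3]{SGT} along the way. There, the gain is only in length and in handling paths and cycles together.

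Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:rest}, which is not needed for these, derives the two remaining simple-graph results of \cite{MNU} for messages of a common length. Section~\ref{sec:conclusion} concludes.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and $W_\J=(W_\ell)_{\ell\in\J}$. For $k\in[K]$, we put $\bar k=[K]\setminus\{k\}$. Entropies are in $q$-ary units, and $\binom ab=0$ unless $0\le b\le a$.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{Problem Setting}
We use the model of \cite{MNU}. Let $G=([N],E)$ be a simple graph with $K\geq1$ edges, indexed by $[K]$. We write $k=\{i,j\}$ when edge $k$ joins $i$ and $j$. The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. Server $n$ stores $\W_n=W_{\I_n}$, where $\I_n$ is the set of the $\deg(n)$ edges at $n$. The desired index $\theta$ is uniform on $[K]$.

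When $\theta=k$, server $n$ receives a query $Q_n^{[k]}$ and returns $A_n^{[k]}=f_n(Q_n^{[k]},\W_n)$, for a fixed function $f_n$. Not contacting a server counts as an empty query with an empty answer. The collection $\Q$ of all the queries $Q_n^{[k]}$ is independent of the messages. A \emph{local PIR scheme} satisfies two conditions.
\begin{itemize}
\item \emph{Local privacy:} $I(\theta;Q_n^{[\theta]}\mid\theta\in\I_n)=0$ for each server $n$. That is, $Q_n^{[k]}$ has the same distribution for all $k\in\I_n$.
\item \emph{Decodability:} $H(W_k\mid A_{[N]}^{[k]},\Q)=0$ for each $k$.
\end{itemize}
The download costs and the rate are
\begin{equation}
D_k=\sum_{n=1}^N H(A_n^{[k]}),\qquad R=\frac{KL}{\sum_{k=1}^K D_k}.
\end{equation}
The capacity $C(G)$ is the supremum of $R$ over all $L$ and all local PIR schemes. A scheme is \emph{deterministic} if every $Q_n^{[k]}$ is a constant.

\subsection{Motivating Examples}

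\begin{example}[Path Graph]
Let $a,b,c$ be single-symbol messages on the edges $12,23,34$ of the path $\mathbf P_4$. Make server 1 responsible for $a$, server 2 for $b$, server 4 for $c$, and server 3 for nothing. The user asks both ends of the desired edge for everything they are responsible for. The three downloads are $\{a,b\}$, $\{b\}$ and $\{c\}$. The rate is $\frac34$, compared with $\frac35$ in \cite{MNU}.
\end{example}

\begin{example}[Complete Graph]
Let $a,b,c,x,y,z$ be four-symbol messages on the edges $12,13,14,23,24,34$ of $\mathbf K_4$. Whenever one of its own messages is desired, a server returns its column of the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
server 1 & server 2 & server 3 & server 4\\
\hline
$a_1+b_1$ & $a_3+x_1$ & $b_3+x_3$ & $c_3+y_3$\\
$c_1+a_2$ & $y_1+a_4$ & $z_1+b_4$ & $z_3+c_4$\\
$b_2+c_2$ & $x_2+y_2$ & $x_4+z_2$ & $y_4+z_4$\\
\hline
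\end{tabular}
\end{center}
To decode $z$, for instance, the user takes columns 3 and 4, and fetches $b_4,c_4$ from server 1 and $x_4,y_4$ from server 2. The rate is $\frac4{10}$, as in \cite[Example~3]{MNU}, but no symbols are permuted.
\end{example}

\subsection{Definitions}

\begin{definition}[Edge-transitive graphs]
A graph is \emph{edge-transitive} if its automorphism group acts transitively on its edges.
\end{definition}

Automorphisms preserve degrees, so all edges of such a graph have the same pair of end degrees. We use no other consequence of the symmetry.

\begin{definition}[Layout]
A \emph{layout} is a partition of the $KL$ symbol positions of the messages into \emph{blocks}, together with a \emph{host} server for each block. The symbols in a block must belong to distinct messages, all stored at its host. We write $\beta_n$ for the number of blocks hosted by server $n$.
\end{definition}

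\section{Main Results}\label{sec:results}
For integers $1\le t\le d$, put
\begin{equation}
\varphi(d,t)=\frac dt+t-1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be a simple graph in which every edge joins a vertex of degree $d$ to a vertex of degree $d'$, where $d'$ may be smaller than, equal to, or larger than $d$. For each $t\in[d]$, there is a deterministic local PIR scheme with $L=2t$ and $D_k\le L\varphi(d,t)$ for all $k$. Hence
\begin{equation}
C(G)\geq\frac1{\varphi(d,t)}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pfmain}. The edge-transitive theorem follows at once.

\begin{corollary}[{\cite[Theorem~2]{MNU}}]\label{cor:et}
Let $\{i,j\}$ be an edge of an edge-transitive simple graph $G$. Then
\begin{equation}\label{eq:et}
C(G)\geq\max_{t_i\in[\deg(i)],\ t_j\in[\deg(j)]}\ \frac1{\lambda\,\varphi(\deg(i),t_i)+(1-\lambda)\,\varphi(\deg(j),t_j)},
\end{equation}
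where $\lambda=\binom{\deg(i)-1}{t_i-1}\Big/\Big(\binom{\deg(i)-1}{t_i-1}+\binom{\deg(j)-1}{t_j-1}\Big)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, both $\varphi(\deg(i),t_i)$ and $\varphi(\deg(j),t_j)$ are at least $1/C(G)$. So is every convex combination of them.
\end{proof}

\begin{remark}
Taking $t=\lceil\sqrt d\,\rceil$ gives $C(G)\geq 1/(2\sqrt d)$ for every $d$-regular simple graph, edge-transitive or not. The message length is $2t$, in place of $2\binom{d-1}{t-1}$ in \cite{MNU}. On $\mathbf K_{101}$, the rate $\frac1{19}$ is reached with $20$ symbols per message in place of more than $3\cdot10^{12}$.
\end{remark}

\begin{remark}
If $d<d'$, then Theorem~\ref{thm:main} with the best $t$ is strictly stronger than \eqref{eq:et}. Indeed, $0<\lambda<1$, and $\varphi(d',t')>\varphi(d,\min\{t',d\})$ for all $t'\in[d']$.
\end{remark}

The second theorem applies to all simple graphs and leads to exact capacities.

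\begin{theorem}\label{thm:sandwich}
Let $G$ be a simple graph with $K\geq1$ edges, of which $p$ have an end of degree one. Then
\begin{equation}\label{eq:sandwich}
\frac{K}{\sum_{\{i,j\}\in E}\min\{\deg(i),\deg(j)\}}\ \le\ C(G)\ \le\ \frac K{2K-p}.
\end{equation}
The lower bound is achieved by a deterministic scheme with $L=1$.
\end{theorem}

The two bounds are proved in Sections~\ref{sec:pfsand} and~\ref{sec:upper}.

\begin{corollary}\label{cor:exact}
If every edge of a simple graph $G$ has an end of degree at most two, then $C(G)=K/(2K-p)$. In particular, the star, the cycle and the path on $N\geq3$ vertices have
\begin{equation}
C(\mathbf S_N)=1,\qquad C(\mathbf C_N)=\frac12,\qquad C(\mathbf P_N)=\frac{N-1}{2N-4}.
\end{equation}
\end{corollary}

\begin{proof}
The sum in \eqref{eq:sandwich} has $p$ terms equal to $1$ and $K-p$ terms equal to $2$. The three families have $p=K$, $p=0$ and $p=2$, respectively.
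\end{proof}

Corollary~\ref{cor:exact} contains \cite[Theorems~6 and~7]{MNU} and adds the paths with even $N$.

\begin{corollary}[{\cite[Theorems~4, 5 and Remark~7]{MNU}}]
Let $G$ be a simple graph.
\begin{enumerate}
\item If $G$ is bipartite and $U$ is either of its parts, then $C(G)\geq K/\sum_{n\in U}\deg(n)^2$.
\item In general, $C(G)\geq 2K/\sum_{n\in[N]}\deg(n)^2$.
\item If all degrees are at least two, then $C(G)\le\frac12$.
\end{enumerate}
The rates in the first two items are achievable with $L=1$.
\end{corollary}

\begin{proof}
Bound each minimum in \eqref{eq:sandwich} by the degree of the end in $U$ for item 1, and by the mean of the two degrees for item 2. For item 3, put $p=0$.
\end{proof}

\section{Proofs of Capacity Lower Bounds}\label{sec:lower}
All the lower bounds use the following scheme.

\begin{lemma}\label{lem:layout}
Every layout on a simple graph gives a deterministic local PIR scheme in which, for each edge $k=\{i,j\}$,
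\begin{equation}\label{eq:cost}
D_k\le\beta_i+\beta_j+\sum_{B}(|B|-1),
\end{equation}
where the sum is over the $L$ blocks that contain a symbol of $W_k$.
\end{lemma}

\begin{proof}
To retrieve $W_k$, the user asks servers $i$ and $j$ for the sum of each block that they host. Every symbol of $W_k$ lies in one of these blocks. For a block $B$ containing such a symbol, each of the other $|B|-1$ symbols belongs to a message $W_\ell$ with $\ell\ne k$. The user fetches it from the end of edge $\ell$ that is not the host of $B$. Subtraction now gives $W_k$. The right side of \eqref{eq:cost} counts the downloaded symbols, and each has entropy at most one.

Since $G$ is simple, no edge $\ell\neq k$ joins $i$ and $j$, so none of the individual symbols is fetched from $i$ or $j$. Hence, for every $k\in\I_n$, server $n$ receives one and the same query: return the sums of all your blocks. This is local privacy.
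\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
Let $L=2t$. If $d=d'$, give $t$ symbols of each message to one end of its edge and the other $t$ to the other end. If $d\neq d'$, give all $2t$ symbols to the end of degree $d$.

Each server of degree $d$ writes its symbols in a row, taking one from each of its $d$ messages in a fixed cyclic order, and cuts the row into consecutive blocks of length $t$. Since $t\le d$, the symbols in a block belong to distinct messages, so this is a layout. On every edge $k=\{i,j\}$, the pair $\beta_i,\beta_j$ is $d,d$ in the first case and $2d,0$ (in some order) in the second. Lemma~\ref{lem:layout} gives
\[
D_k\le 2d+2t(t-1)=L\,\varphi(d,t). \tag*{$\square$}
\]

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:sandwich}}\label{sec:pfsand}
Let $L=1$. Make each message a block, hosted by an end of its edge with the smaller degree, with ties broken arbitrarily. Lemma~\ref{lem:layout} gives
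\[
\sum_{k=1}^K D_k\le\sum_{\{i,j\}\in E}(\beta_i+\beta_j)=\sum_{n=1}^N\beta_n\deg(n)=\sum_{\{i,j\}\in E}\min\{\deg(i),\deg(j)\}. \tag*{$\square$}
\]

\section{Proof of the Capacity Upper Bound}\label{sec:upper}
Fix any local PIR scheme, possibly randomized. For $k\in\I_n$ and $\J\subseteq[K]$, put
\begin{equation}
h_n(\J)=H(A_n^{[k]}\mid W_\J,\Q)=\sum_x\mathbb P(Q_n^{[k]}=x)\,H\big(f_n(x,\W_n)\mid W_\J\big).
\end{equation}
The second equality holds because $\Q$ is independent of the messages. By local privacy, the last expression is the same for all $k\in\I_n$, which justifies the notation.

Let $k=\{i,j\}$. Given $W_k$ and $\Q$, the answers of $i$ and $j$ depend on disjoint sets of messages, because $G$ is simple. They are therefore conditionally independent. With decodability, this gives
\begin{equation}\label{eq:one}
D_k\geq H(A_{[N]}^{[k]}\mid\Q)=L+H(A_{[N]}^{[k]}\mid W_k,\Q)\geq L+h_i(\{k\})+h_j(\{k\}).
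\end{equation}
Given $W_{\bar k}$ and $\Q$, all answers except those of $i$ and $j$ are determined. So decodability also gives
\begin{equation}\label{eq:two}
L=H(W_k\mid W_{\bar k},\Q)\le H(A_{[N]}^{[k]}\mid W_{\bar k},\Q)\le h_i(\bar k)+h_j(\bar k).
\end{equation}
If $\deg(n)\geq2$, order $\I_n$ cyclically and let $\ell$ be the successor of $k$. Then $k\in\bar\ell$, and so $h_n(\{k\})\geq h_n(\bar\ell)$, since conditioning cannot increase entropy. Summing \eqref{eq:one} over all edges and applying this inequality, we get
\begin{equation}
\sum_{k=1}^K D_k-KL\ \geq\sum_{n:\,\deg(n)\geq2}\ \sum_{k\in\I_n}h_n(\{k\})\ \geq\sum_{n:\,\deg(n)\geq2}\ \sum_{\ell\in\I_n}h_n(\bar\ell)\ \geq\ (K-p)L.
\end{equation}
The last step applies \eqref{eq:two} to the $K-p$ edges whose ends both have degree at least two; all discarded terms are nonnegative. Thus $R\le K/(2K-p)$, which completes the proof of Theorem~\ref{thm:sandwich}. \hfill$\square$

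\section{The Remaining Results for Simple Graphs}\label{sec:rest}
For completeness, we derive the two other theorems of \cite[Section~3]{MNU}. For the first, we keep the family of sums used there and observe that it can be arranged as a layout.

\begin{proposition}[{\cite[Theorem~3]{MNU}}]
Let $G$ be a simple graph, $t\in[N-1]$, $L=2\binom{N-2}{t-1}$ and $\delta_n=N-1-\deg(n)$. For $k=\{i,j\}$, put $\Delta_k=\binom{\delta_i}t+\binom{\delta_j}t+(\delta_i+\delta_j)\binom{N-3}{t-2}$. Then
\begin{equation}
C(G)\geq\Big(\varphi(N-1,t)-\frac1{KL}\sum_{k=1}^K\Delta_k\Big)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Give half of each message to each end of its edge. For every $t$-subset $T$ of $[N]\setminus\{n\}$ that contains a neighbor of $n$, server $n$ forms a block from one unused symbol of each edge between $n$ and $T$. This uses exactly $\binom{N-2}{t-1}=L/2$ symbols of each of its messages, and $\beta_n=\binom{N-1}t-\binom{\delta_n}t$. Any two of its messages meet in $\binom{N-3}{t-2}$ blocks. By Lemma~\ref{lem:layout},
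\[
D_k\le\sum_{n\in\{i,j\}}\left[\binom{N-1}t-\binom{\delta_n}t+(N-2-\delta_n)\binom{N-3}{t-2}\right]=L\,\varphi(N-1,t)-\Delta_k,
\]
since $2\binom{N-1}t=\frac{N-1}tL$ and $2(N-2)\binom{N-3}{t-2}=(t-1)L$. Summing over $k$ proves the claim.
\end{proof}

The formula for disjoint unions in \cite[Theorem~1]{MNU} is written with a separate message length for each subgraph. We prove it only for a common length, as the model prescribes. It then takes the following form.

\begin{proposition}
If $G$ is the vertex-disjoint union of simple graphs $G_1,\dots,G_m$, where $G_s$ has $K_s\geq1$ edges, then $K/C(G)=\sum_{s=1}^m K_s/C(G_s)$.
\end{proposition}

\begin{proof}
The quantity $K/C(G)$ is the infimum of $\sum_kD_k/L$ over all schemes. Given a scheme on each $G_s$, repeat each one independently until the message lengths agree. This does not increase any $D_k/L$. Running the scheme of the subgraph that contains $\theta$ proves ``$\le$''.

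Conversely, take a scheme on $G$, and keep only the queries and answers indexed by a server and a message of $G_s$. Given the kept queries, the other queries and the answers from outside $G_s$ are jointly independent of the messages of $G_s$. Discarding them therefore preserves decodability, and leaves a local PIR scheme on $G_s$. So the edges of $G_s$ contribute at least $K_s/C(G_s)$ to $\sum_kD_k/L$, which proves ``$\geq$''.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
One public partition of the message symbols proves the edge-transitive bound of Meel, Nomeir and Ulukus, as well as their bounds for bipartite and general simple graphs. Privacy holds because a server is asked the same question for each of its own messages. The scheme is optimal whenever every edge has an end of degree at most two. We do not determine the capacity of other graphs, such as $\mathbf K_N$ with $N\geq4$. Both Lemma~\ref{lem:layout} and the converse use the absence of parallel edges, so the multigraph results of \cite{MNU} are not covered by these arguments.

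\end{document}
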